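# Uniformly Efficient Simulation of Sums with Increasing Failure Rate: the Same Tune in Every Key

Claude

*Autonomous unpublished manuscript*

**Abstract** State-dependent exponential tilting is known to estimate $P(X_1+\dots+X_n\ge n\beta)$ with bounded relative error as $n$ grows, for a fixed light-tailed law and a fixed $\beta$. We ask whether the bound can be made independent of the law and the level as well. We show that it can for summands with increasing failure rate (IFR), once the last summand is integrated out. For iid IFR summands, the $L^p$ norm of the estimator is at most $Cp$ times the probability, where $C$ is an absolute constant. For independent IFR summands with different laws, the same sampler can have unbounded relative moments. Confining the tilt to an explicit interval and leaving the summand of largest tilted variance until last repairs this, and gives the bound $C\sqrt p$. The order $p$ is attained by the first sampler on exponential summands, and no tilting rule improves on $\sqrt p$ for Gaussian summands. Both bounds fail for gamma laws of shape less than one, which lie just outside the IFR class.

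## 1 Introduction

Let $X_1,\dots,X_n$ be independent real random variables (rv's), put $S_j=X_1+\dots+X_j$, and consider the estimation of $\alpha=P(S_n\ge b)$ by simulation. For identically distributed light-tailed summands and $b=n\beta$, Blanchet, Leder and Glynn [10] studied optimal state-dependent exponential tilting (OSDET). Before each step, this sampler chooses the tilt under which the walk would reach $b$ in expectation. Under regularity conditions, and with two rules for stopping the updates, they proved that every relative moment of the estimator stays bounded as $n\to\infty$.

That bound depends on the increment law and on $\beta$, and the dependence is real. For a single standard Gaussian increment, the relative second moment is already asymptotic to $\beta\sqrt{\pi/2}$ as $\beta\to\infty$. It is therefore natural to ask whether some form of OSDET has one bound that is valid for all $n$, all $b$, and a whole nonparametric class of laws.

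We give a positive answer for laws with increasing failure rate (IFR), meaning that $P(X\ge x)$ is log-concave in $x$. For iid IFR summands we delete both stopping rules and replace the last simulated step by its conditional expectation. The resulting unbiased estimator $Z$ satisfies
$$\|Z\|_p\le Cp\,\alpha\qquad\text{for all }p\ge1,$$
with $C$ an absolute constant (Theorem 2). For independent IFR summands that need not share a law, we also confine the tilt to an interval and integrate out the summand of largest tilted variance. This gives
$$\|Z\|_p\le C\sqrt p\,\alpha\qquad\text{for all }p\ge1$$
(Theorem 3). Both results hold for every $n$ and every $b$ strictly between the mean and the right endpoint of $S_n$. Thus the plain average of $O(\varepsilon^{-2}\log(2/\delta))$ runs has relative error at most $\varepsilon$ with probability $1-\delta$, and the implied constant does not depend on the problem. Neither rate in $p$ can be improved (Proposition 5 and Theorem 4).

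The IFR class contains every law with a log-concave density. It also contains $-Y$ whenever $Y$ has a log-concave distribution function, as the lognormal and Pareto laws and all gamma and Weibull laws do [5]. Theorem 3 therefore covers left tails of independent sums of such variables with arbitrary positive weights. Small ball probabilities for Euclidean norms of centered Gaussian vectors are one example.

The earlier guarantees known to us each concern a particular asymptotic regime. For a fixed law and a fixed $\beta$, Dupuis and Wang [13] proved logarithmic efficiency of dynamic tilting. Strong efficiency was obtained in [9] for Gaussian increments and in [10] more generally. In the same regime, Agarwal, Dey and Juneja [1] reach vanishing relative error by sampling a Fourier inversion integral; see also [16] for recent asymptotic work on improving exponential tilting. For fixed $n$ and extreme levels, Weibull-like right tails are treated in [3], and a logarithmically efficient estimator for the lognormal left tail is given in [4]. Left tails of long iid sums are studied in [8]. On the analytic side, Jensen [14] used log-concavity to obtain uniform saddlepoint approximations. We know of no earlier sampler with a bound that is uniform in the length, the level and the laws over such a class.

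Our proof follows [10] in recovering the polynomial factor of the Bahadur–Rao approximation [6] from second order terms accumulated along the path. Uniformity needs more, because no limit theorem is available and the final steps cannot be absorbed into a constant. We replace the limit theorem by a two-sided inequality (Theorem 1), and we control the final steps by a pathwise estimate (Proposition 4). Our results count runs. We assume that the log-moment generating functions and one tail function can be evaluated and that the tilted laws can be sampled. We do not optimize $C$.

Section 2 develops the large deviations estimates. Section 3 presents the sampler and the idea of its analysis, and Section 4 contains the proofs for iid summands. Summands with different laws are the subject of Section 5.

## 2 Large Deviations Estimates for IFR Sums

We call a nondegenerate rv $X$ IFR if $\bar F(x)=P(X\ge x)$ is log-concave on $\mathbb R$. Let $x^*\le\infty$ be its right endpoint. On $(-\infty,x^*)$ the law has a density and a nondecreasing failure rate, and there may be an atom at $x^*$. The left tail may be heavy, and $EX=-\infty$ is allowed. Throughout the paper we assume the following, unless stated otherwise.

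i) The rv's $X_1,\dots,X_n$ are independent and IFR.

ii) $ES_n<b<x_1^*+\dots+x_n^*$.

The letters $C$ and $c$ denote positive absolute constants whose values may change. We use two known facts.

- A sum of independent IFR rv's is IFR [7]. (To pass from rv's bounded below to general ones, condition each on exceeding $-K$ and let $K\to\infty$.)
- An rv with a log-concave density is IFR [5], and its density is bounded by the reciprocal of its standard deviation [17, Lemma 5.5].

For an IFR rv $X$ let $\psi(\theta)=\log Ee^{\theta X}$ and $\theta^*=\sup\{\theta:\psi(\theta)<\infty\}>0$. Define the tilted law by $dF_\theta=e^{\theta x-\psi(\theta)}dF$. For $0<\theta<\theta^*$, Fubini's theorem shows that
$$g_\theta(x)=\theta e^{\theta x-\psi(\theta)}\bar F(x)\tag{1}$$
is a probability density. These densities are log-concave, and they form an exponential family with cumulant function $\varphi(\theta)=\psi(\theta)-\log\theta$. We write
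$$\sigma^2=\psi'',\qquad \tau^2=\varphi''=\sigma^2+\theta^{-2},\qquad \rho=\theta\tau=\sqrt{1+\theta^2\sigma^2}.$$
Dominated convergence gives $\theta\sigma\to0$ as $\theta\searrow0$, so we put $\rho(0)=1$.

An integrable log-concave function has exponential tails, so the set $\{\theta>0:\psi(\theta)<\infty\}$ is open. Hence $\psi$ blows up at $\theta^*$ when $\theta^*<\infty$. In all cases $\psi'$ maps $(0,\theta^*)$ onto $(EX,x^*)$.

The first lemma is a case of van Zwet's comparison of skewness [18]. We include the short proof.

**Lemma 1.** *If $X$ is IFR and $E|X|^3<\infty$, then $E(X-EX)^3\le2(\operatorname{Var}X)^{3/2}$.*

*Proof.* Standardize $X$, and let $Y+1$ be a standard exponential rv. Inverting the convex function $-\log\bar F$, we may write $X=\chi(Y)$ with $\chi$ concave and nondecreasing. Since $EX=EY$, the set $\{y>-1:\chi(y)\ge y\}$ is a nonempty interval. Let $y_1\le y_2$ be its endpoints.

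If $y_2=\infty$, then $\int_Y^X(x-y_1)\,dx$ is nonnegative and has mean zero, which forces $X=Y$. Otherwise $\chi(y_2)=y_2$, and one of
$$X\le Y\le y_1,\qquad y_1\le Y\le X\le y_2,\qquad y_2\le X\le Y$$
holds. In each case $\int_Y^X(x-y_1)(x-y_2)\,dx\le0$. The first two moments of $X$ and $Y$ agree, so taking expectations gives $EX^3\le EY^3=2$. □

Bubeck and Eldan [12] used a skewness bound to prove self-concordance for log-concave exponential families. We apply that idea to the auxiliary family (1).

**Proposition 1.** *For an IFR rv and $0<\theta<\theta^*$,*
$$\psi'''\le2\sigma^3,\qquad|\varphi'''|\le2\tau^3,\qquad|\psi'''|\le3\tau\sigma^2.$$
*In particular, $1/\tau$ is 1-Lipschitz.*

*Proof.* The failure rate of $F_\theta$ at $x<x^*$ is that of $F$ divided by
$$E\big(e^{\theta(X-x)}\mid X\ge x\big)=1+\theta\int_0^\infty e^{\theta y}\frac{\bar F(x+y)}{\bar F(x)}\,dy.$$
This expression is nonincreasing in $x$. So $F_\theta$ is IFR, and Lemma 1 gives the first inequality. The second follows by applying Lemma 1 to $U$ and $-U$, where $U$ has density $g_\theta$. For the third, combine the first with
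$$\psi'''=\varphi'''+2\theta^{-3}\ge-2(\tau^3-\theta^{-3})\ge-3\tau(\tau^2-\theta^{-2}).$$
Finally, $(1/\tau)'=-\varphi'''/(2\tau^3)$. □

The next result takes the place of the Bahadur–Rao theorem. It applies in particular to $X=S_n$.

**Theorem 1.** *Let $X$ be IFR. For every $x$ and $0\le\theta<\theta^*$,*
$$\bar F(x)\le\frac{e^{\psi(\theta)-\theta x}}{\rho(\theta)}.$$
*If $0<\theta<\theta^*$ and $x=\psi'(\theta)$, then also*
$$\bar F(x)\ge\frac{e^{\psi(\theta)-\theta x}}{\sqrt{2\pi e}\,\rho(\theta)}.$$

*Proof.* The case $\theta=0$ is trivial. For $\theta>0$ put $g=g_\theta$. The upper bound is the inequality $g\le1/\tau$.

For the lower bound we adapt the usual comparison between a log-concave density and its entropy (see [11]). Let $g^*=g(x^*)$, with $g^*=0$ if $x^*=\infty$. The law $F_\theta$ has density $g-g'/\theta$ below $x^*$ and an atom of mass $g^*/\theta$ at $x^*$. Since $g$ is unimodal and vanishes at $-\infty$,
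$$\int_{-\infty}^{x^*}g'\log g=g^*\log g^*-g^*,$$
and the integral converges absolutely. The mean of $F_\theta$ is $x$, so Jensen's inequality gives
$$\log g(x)\ge\int\log g\,dF_\theta=\int g\log g+\frac{g^*}{\theta}\ge-\frac12\log(2\pi e\tau^2).$$
The last step holds because the Gaussian law maximizes entropy for a given variance. Now use (1). □

Letting $\theta\searrow0$ shows that $\alpha\ge(2\pi e)^{-1/2}$ when $b\le ES_n$. At or beyond the right endpoint, $\alpha$ is explicit. Assumption ii) thus excludes only cases that need no rare-event method.

## 3 The Sampler and an Intuitive Analysis

A subscript $i$ on $\psi,\sigma,\tau,\rho$ or $F$ refers to $X_i$. For $0\le j<n$ put
$$\Psi_j=\sum_{i>j}\psi_i,\qquad H_j(\theta)=\theta(b-S_j)-\Psi_j(\theta).$$

**Algorithm 1**

Set $S_0=0$ and $L_0=1$. Perform STEPS 1 and 2 for $j=0,\dots,n-1$, omitting STEP 2 when $j=n-1$.

STEP 1: If $b-S_j\ge\sum_{i>j}x_i^*$, abort the run and output $Z=0$. Otherwise let $\theta_j$ maximize $H_j$ over $\theta\ge0$.

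STEP 2: Draw $X_{j+1}$ from its law tilted by $\theta_j$, and set
$$S_{j+1}=S_j+X_{j+1},\qquad L_{j+1}=L_j\exp\big(\psi_{j+1}(\theta_j)-\theta_jX_{j+1}\big).$$

STEP 3: Output
$$Z=L_{n-1}\bar F_n(b-S_{n-1}).\tag{2}$$

For iid summands, $\theta_j$ is the OSDET tilt of [10]. It solves $\psi'(\theta_j)=(b-S_j)/(n-j)$ when this ratio exceeds $EX$, and it is zero otherwise. STEP 3 is ordinary conditional Monte Carlo [2]. We write $\widetilde P$, $\widetilde E$ and $\|\cdot\|_p$ for probability, expectation and the $L^p$ norm under the sampler.

The estimator is unbiased. Indeed, a path first aborted at time $j$ can reach $b$ only if $X_j=b-S_{j-1}-\sum_{i>j}x_i^*$. This value lies below $x_j^*$, so it has probability zero.

Our analysis follows the likelihood ratio multiplied by the current Chernoff bound,
$$M_j=L_je^{-H_j(\theta_j)}.$$
Its monotonicity underlies the telescoping arguments of [13, 10]. It is also a form of the "be the leader" inequality of online learning [15].

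**Lemma 2.** *As long as the run is not aborted,*
$$M_j=M_{j-1}e^{-\Delta_j},\qquad\text{where }\ \Delta_j=H_j(\theta_j)-H_j(\theta_{j-1})\ge0.$$
*On a completed run, $Z\le M_{n-1}/\rho_n(\theta_{n-1})$.*

*Proof.* The identity follows from $H_{j-1}(\theta)=H_j(\theta)+\theta X_j-\psi_j(\theta)$. We have $\Delta_j\ge0$ because $\theta_j$ is a maximizer. The last claim is the upper bound of Theorem 1 for $X_n$. □

Here is the heuristic picture, which the proofs do not use. Put
$$v_i=\sigma_i^2(\theta_0),\qquad V_j=\sum_{i>j}v_i.$$
By Theorem 1, $\alpha$ is of order $M_0/\sqrt{1+\theta_0^2V_0}$. While the tilt stays near $\theta_0$, the gain $\Delta_j$ has mean about $v_j/(2V_j)$, so $M_j$ behaves like $M_0\sqrt{V_j/V_0}$. Re-tilting can thus reduce the spread of the endpoint to that of one summand. When $\theta_0\sigma_n$ is large, this is still much more than the overshoot scale $1/\theta_0$, and the factor $1/\rho_n$ in Lemma 2 supplies what is missing. The danger is that this factor is evaluated at the final tilt, which may be far from $\theta_0$. For iid summands, a path that makes $\rho$ small pays for it through the $\Delta_j$'s.

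**Theorem 2.** *Suppose that i) and ii) hold and that the summands are identically distributed. There is an absolute constant $C$ such that the output of Algorithm 1 satisfies*
$$\|Z\|_p\le Cp\,P(S_n\ge b)\qquad\text{for every }p\ge1.$$

## 4 Rigorous Analysis of the Relative Moments

Propositions 2 and 3 do not need identical laws, and they will be used again in Section 5. We assume only that $v_n=\max_iv_i$.

Rescaling the summands and $b$ by a common factor does not change $Z$ or $\alpha$. We may therefore normalize so that $\tau_n(\theta_0)=1$. Then $\theta_0\ge1$ and $\tau_i(\theta_0)\le1$ for all $i$. Put
$$\Theta=[\theta_0-\tfrac12,\theta_0+\tfrac12].$$
Since $1/\tau_i$ is 1-Lipschitz, $\tau_i\le2$ on $\Theta\cap(0,\theta_i^*)$. So $\psi_i$ cannot blow up on $\Theta$, and $\Theta\subset(0,\theta^*_i)$. Proposition 1 now gives, for $|u|\le1/2$,
$$v_i\le1,\qquad|\psi_i'''(\theta_0+u)|\le6\psi_i''(\theta_0+u),\qquad e^{-6|u|}\le\frac{\psi_i''(\theta_0+u)}{v_i}\le e^{6|u|}.\tag{3}$$
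On $\Theta$ we also have $\tau_n\ge2/3$ and $\theta\ge\theta_0/2$. Together with Theorem 1 for $S_n$, this yields
$$\rho_n\ge\frac{\theta_0}3\ \text{ on }\Theta,\qquad\alpha\ge\frac{M_0}{\theta_0\sqrt{2\pi e(1+V_0)}}.\tag{4}$$

Fix $q\ge1$, let $A=64e^6$, and suppose that $V_0\ge Aq$. Put $u_j=\theta_j-\theta_0$, with $u_j=\infty$ if the run is aborted at time $j$. Define
$$\varepsilon_j=(q/V_j)^{1/4},\qquad T=\min\{j:\ V_j<Aq\ \text{ or }\ |u_j|>\varepsilon_j\}.$$
This stopping time belongs to the analysis only. Since $V_{n-1}\le1$, we have $1\le T\le n-1$. On $\{T\ge j\}$,
$$|u_{j-1}|\le\varepsilon_{j-1}\le\tfrac18,\qquad V_j\ge V_{j-1}/2,\qquad q/V_j\le2\varepsilon_{j-1}^4.\tag{5}$$

Write $\widetilde E_{j-1}$ for expectation given $X_1,\dots,X_{j-1}$. On $\{T\ge j\}$ put $\xi_j=X_j-\psi_j'(\theta_{j-1})$, which has conditional mean zero. On this event $H_{j-1}'(\theta_{j-1})=0$, and so
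$$H_j'(\theta_{j-1})=-\xi_j.\tag{6}$$
By (3), $\log\widetilde E_{j-1}e^{\pm\xi_j/4}\le e^3v_j/32$. Since $v_j\le1$ and $(x^2+x^4)e^{|x|/8}\le C(\cosh(x/4)-1)$, it follows that
$$\widetilde E_{j-1}\big[(\xi_j^2+\xi_j^4)e^{|\xi_j|/8}\big]\le Cv_j.\tag{7}$$

We first show that the expected gain is realized up to time $T$.

**Proposition 2.** *If $V_0\ge Aq$, then $\|M_{T-1}V_T^{-1/2}\|_q\le CM_0V_0^{-1/2}$.*

*Proof.* Work on $\{T\ge j\}$, abbreviate $\varepsilon=\varepsilon_{j-1}$, and put
$$\delta_j=e^{-12\varepsilon}\frac{\xi_j^2}{2V_j}\,I(\xi_j^2\le V_j)\ \le\ \frac12.$$
We claim that $\Delta_j\ge\delta_j$ for $j<T$. If $\xi_j^2\le V_j$, let $y=-e^{-12\varepsilon}\xi_j/V_j$. By (5), $|y|\le V_j^{-1/2}\le\varepsilon$. The segment from $\theta_{j-1}$ to $\theta_{j-1}+y$ therefore lies within $2\varepsilon$ of $\theta_0$, where $\Psi_j''\le e^{12\varepsilon}V_j$. By (6),
$$\Delta_j\ge H_j(\theta_{j-1}+y)-H_j(\theta_{j-1})\ge-y\xi_j-\tfrac12e^{12\varepsilon}V_jy^2=\delta_j.$$
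This proves the claim. Since $\delta_T\le1/2$, we obtain
$$M_{T-1}\le e^{1/2}M_0\exp\Big(-\sum_{j\le T}\delta_j\Big).\tag{8}$$

From (3), (5) and (7),
$$\widetilde E_{j-1}\delta_j\ge\frac{e^{-12\varepsilon}}{2V_j}\Big(e^{-6\varepsilon}v_j-\frac{Cv_j}{V_j}\Big)\ge(1-C\varepsilon)\frac{v_j}{2V_j},\qquad\widetilde E_{j-1}\delta_j^2\le\frac{Cv_j}{V_j^2}.$$
We now use $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the inequality $\log(V_{j-1}/V_j)\le v_j/V_j$, and (5). They give
$$\widetilde E_{j-1}\Big[e^{-q\delta_j}\Big(\frac{V_{j-1}}{V_j}\Big)^{q/2}\Big]\le\exp\Big(Cq\,\frac{\varepsilon_{j-1}v_j}{V_{j-1}}\Big).$$
The right side is deterministic, and
$$\sum_{j:\,V_{j-1}\ge Aq}\frac{\varepsilon_{j-1}v_j}{V_{j-1}}\le q^{1/4}\int_q^\infty x^{-5/4}\,dx=4.$$
Successive conditioning therefore yields
$$\widetilde E\Big[\exp\Big(-q\sum_{j\le T}\delta_j\Big)\Big(\frac{V_0}{V_T}\Big)^{q/2}\Big]\le e^{Cq}.$$
Combine this with (8). □

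Next we show that little variance is left at time $T$.

**Proposition 3.** *If $V_0\ge Aq$, then $\|V_T\|_q\le Cq$.*

*Proof.* Let $\bar u_j$ be the point of $[-1/2,1/2]$ nearest to $u_j$. By concavity, $\theta_0+\bar u_j$ maximizes $H_j$ on $\Theta$. This also holds at an aborted step, where $H_j$ is increasing.

On $\{T\ge j\}$ put $d_j=\bar u_j-u_{j-1}$. We claim that
$$|d_j|\le\frac{e^3|\xi_j|}{V_j},\qquad\Big|d_j+\frac{\xi_j}{\Psi_j''(\theta_{j-1})}\Big|\le\frac{C\xi_j^2}{V_j^2}.\tag{9}$$
The first bound follows from (6), because $H_j''\le-e^{-3}V_j$ on $\Theta$. For the second, suppose first that $|\bar u_j|<1/2$. Then
$$\Psi_j'(\theta_{j-1}+d_j)-\Psi_j'(\theta_{j-1})=-\xi_j,$$
and Taylor's formula applies with $|\Psi_j'''|\le6e^3V_j$. If instead $|\bar u_j|=1/2$, then $|d_j|\ge3/8$, so $|\xi_j|/V_j\ge c$. The left side of the second bound is then at most $C|\xi_j|/V_j\le C\xi_j^2/V_j^2$. This proves (9).

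In particular $|\widetilde E_{j-1}d_j|\le Cv_j/V_j^2$. Using (7), (9) and $e^y\le1+y+y^2e^{|y|}$, we get
$$\widetilde E_{j-1}e^{\lambda d_j}\le\exp\big(C\lambda^2v_j/V_j^2\big)\qquad\text{for }1\le|\lambda|\le V_j/(8e^3).\tag{10}$$

Fix $x\in[Aq,V_0]$, and let $j(x)$ be the last index with $V_j\ge x$. By the choice of $A$, the values $\lambda=\pm\sqrt{qx}$ are allowed in (10) for all $j\le j(x)$. Moreover,
$$\sum_{j\le j(x)}\frac{v_j}{V_j^2}\le2\sum_{j\le j(x)}\Big(\frac1{V_j}-\frac1{V_{j-1}}\Big)\le\frac2x.$$
The $d_j$'s with $j\le T\wedge j(x)$ sum to $\bar u_{T\wedge j(x)}$. Hence
$$\widetilde E\exp\big(\sqrt{qx}\,|\bar u_{T\wedge j(x)}|\big)\le2e^{Cq}.$$
On $\{x\le V_T<2x\}$ we have $T\le j(x)$ and $|\bar u_T|>(q/(2x))^{1/4}$. Markov's inequality gives
$$\widetilde P(x\le V_T<2x)\le2\exp\Big(Cq-q\Big(\frac x{2q}\Big)^{1/4}\Big).$$
Taking $x=2^kAq$ and summing over $k$, we conclude that
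$$\widetilde EV_T^q\le(Aq)^q\Big[1+2e^{Cq}\sum_{k\ge0}\big(2^{k+1}e^{-2^{k/4}}\big)^q\Big]\le(Cq)^q.\qquad\square$$

The remaining steps are controlled path by path. This is where identical laws and the exact constant in Lemma 1 are needed.

**Proposition 4.** *For iid IFR summands, every completed run of Algorithm 1 satisfies*
$$Z\le2e\sqrt{n-j}\ \frac{M_j}{\rho(\theta_j)}\qquad\text{for }0\le j\le n-1.$$

*Proof.* Put $\omega(s)=s-1+e^{-s}$ and $\ell=\log(1+\rho)$. On $[0,\infty)$ the function $\omega$ is increasing and convex with $\omega(0)=0$, so it is superadditive. We first prove that
$$D(\theta,\theta'):=\int_\theta^{\theta'}(u-\theta)\sigma^2(u)\,du\ \ge\ \omega\big(\ell(\theta)-\ell(\theta')\big)\qquad\text{if }\rho(\theta')<\rho(\theta).\tag{11}$$
The condition forces $\theta>0$. By continuity we may also take $\theta'>0$.

Let $f$ be a smooth positive function. Parametrize the segment from $\theta$ to $\theta'$ by $a=|\int_\theta^uf|$, and let $s$ be its total length. Suppose that $\log f$, viewed as a function of $a$, has derivative at least $-1$. Then
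$$\int_\theta^{\theta'}(u-\theta)f^2\,du=\int_0^s\!\!\int_0^a\frac{f(a)}{f(r)}\,dr\,da\ge\int_0^s\!\!\int_0^ae^{r-a}\,dr\,da=\omega(s).\tag{12}$$

If $\theta'<\theta$, take $f=\sigma$. Proposition 1 gives $d\sigma/du\le\sigma^2$, so (12) applies and $D\ge\omega(s)$. The same inequality shows that $t(u)=u\sigma(u)$ satisfies $\frac d{du}\log(1+t)\le\sigma$. Also, $d\ell/dt=t/(\rho(1+\rho))\le1/(1+t)$. Since $t(\theta')<t(\theta)$, we obtain
$$s\ge\log\frac{1+t(\theta)}{1+t(\theta')}\ge\ell(\theta)-\ell(\theta').$$

If $\theta'>\theta$, take $f=\tau$ and put $r_0=\log(\theta'/\theta)$. Since $|d\tau/du|\le\tau^2$, inequality (12) applies, and
$$s\ge\log\frac{\tau(\theta)}{\tau(\theta')}=r_0+\log\frac{\rho(\theta)}{\rho(\theta')}\ge r_0+\ell(\theta)-\ell(\theta').$$
Now $\sigma^2(u)=\tau^2(u)-u^{-2}$ and $\int_\theta^{\theta'}(u-\theta)u^{-2}du=\omega(r_0)$. Therefore $D\ge\omega(s)-\omega(r_0)\ge\omega(s-r_0)$. This completes the proof of (11).

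Consider step $i$, and put $k=n-i$ and $w=(b-S_i)/k$. We have $w=\psi'(\theta_i)$ if $\theta_i>0$, and $w\le\psi'(0+)$ if $\theta_i=0$. In both cases
$$\Delta_i=k\int_{\theta_{i-1}}^{\theta_i}(w-\psi'(u))\,du\ge kD(\theta_{i-1},\theta_i).$$
It follows from (11) that
$$\ell(\theta_{i-1})-\ell(\theta_i)-\Delta_i\le\sup_{s\ge0}\,(s-k\omega(s))=1+(k-1)\log(1-1/k),$$
where the right side is read as $1$ when $k=1$. Its sum over $1\le k\le K$ is $\log(e^KK!/K^K)\le1+\frac12\log K$. Summing over $j<i\le n-1$ therefore gives
$$\frac{M_{n-1}}{1+\rho(\theta_{n-1})}\le e\sqrt{n-j}\ \frac{M_j}{1+\rho(\theta_j)}.$$
Lemma 2 and $\rho\ge1$ finish the proof. □

*Proof of Theorem 2.* Take $q=2p$. If $V_0\ge Aq$, then Propositions 2 and 3 and the Cauchy–Schwarz inequality give
$$\|M_{T-1}\|_p\le CM_0\sqrt{p/V_0},\qquad\|M_{T-1}V_T^{1/2}\|_p\le CM_0\,p/\sqrt{V_0}.\tag{13}$$

Suppose first that $\theta_0\le\sqrt2$. By (4), $\alpha\ge cM_0/\sqrt{1+V_0}$. If $V_0<Aq$ we use $Z\le M_0$, and otherwise we use $Z\le M_{T-1}$ with (13). Either way, $\|Z\|_p\le C\sqrt p\,\alpha$.

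Suppose now that $\theta_0>\sqrt2$. Then $v_i=1-\theta_0^{-2}\ge1/2$, so $n-j\le2V_j$. If $V_0<Aq$, then Proposition 4 with $j=0$ and (4) give $Z/\alpha\le C(1+V_0)\le Cp$. Otherwise we take $j=T-1$. Since $\theta_{T-1}\in\Theta$ and $V_{T-1}\le2V_T$, we get
$$Z/\alpha\le C\sqrt{V_0}\,M_{T-1}V_T^{1/2}/M_0.$$
The second bound in (13) completes the proof. □

Remark: Propositions 2 and 3 use the IFR property only through (3). For any fixed steep, nonlattice, light-tailed law and any fixed $\beta>EX$, condition (3) holds after a rescaling. The first bound in (13) and the Bahadur–Rao theorem then give $\|Z\|_p\le C(F,\beta)\sqrt p\,\alpha$ for $b=n\beta$ and all $n$. The same is true if the last step is simulated, since that estimator is also at most $M_{n-1}$. So the two stopping rules of [10] can be deleted in their one dimensional setting as well.

Gamma laws show that the order $p$ is exact and that the IFR assumption cannot simply be dropped. A gamma law is IFR precisely when its shape is at least one.

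**Proposition 5.** *Run Algorithm 1 on iid gamma summands of shape $\gamma$ and rate one.*

*(a) If $\gamma=1$ and $n\ge p\ge1$, then $\liminf_{b\to\infty}\|Z\|_p/\alpha\ge cp$.*

*(b) If $\gamma<1$, $n=2$ and $p\ge1/(1-\gamma)$, then $\|Z\|_p/\alpha\to\infty$ as $b\to\infty$. In particular, the relative variance is unbounded for $\gamma\le1/2$.*

*Proof.* With $m$ summands and a distance $d>\gamma m$ to go, the tilt is $1-\gamma m/d$. The next increment can be written as $X=dG_m/(\gamma m)$, where $G_2,\dots,G_n$ are iid with the original gamma law. It multiplies the likelihood ratio by $(d/(\gamma m))^\gamma e^{G_m-X}$.

Use the same $G_m$'s for every $b$. If $G_m<\gamma m$ for all $m$, then all the distances to go tend to infinity with $b$. Since $P(S_m\ge d)\sim d^{\gamma m-1}e^{-d}/\Gamma(\gamma m)$ as $d\to\infty$, telescoping gives $\liminf_bZ/\alpha\ge\prod_{m=2}^nR_m$, where
$$R_m=\frac{\Gamma(\gamma m)\,e^{G_m}}{\Gamma(\gamma(m-1))(\gamma m)^\gamma}\Big(1-\frac{G_m}{\gamma m}\Big)^{\gamma(m-1)-1}I(G_m<\gamma m).$$
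By Fatou's lemma and independence, $\liminf_b\|Z\|_p/\alpha\ge\prod_m\|R_m\|_p$. Part (b) follows, because $ER_2^p=\infty$ when $p(1-\gamma)\ge1$.

For $\gamma=1$, direct integration gives $ER_m=1$, so $\|R_m\|_p\ge1$ for every $m$. For $6\le m\le p$, the event $|G_m-2|\le\sqrt{m/p}$ has probability at least $e^{-3}\sqrt{m/p}$. On this event,
$$\log R_m=\frac{1-(G_m-2)^2/2}{m}+O(m^{-2})\ge\frac1m-\frac1{2p}-\frac C{m^2}.$$
Multiplying the resulting lower bounds on $\|R_m\|_p$ and using $\sum_{m\le p}\log(p/m)\le p$ proves (a). □

## 5 The Non-Identically Distributed Case

When the laws differ, Proposition 4 is no longer available, and the conclusion of Theorem 2 fails.

**Proposition 6.** *There is a finite $p$ for which the ratio $\|Z\|_p/\alpha$ of Algorithm 1 is unbounded over problems satisfying i), ii) and $v_n=\max_iv_i$.*

*Proof.* Let $n=N+1$, $B=2^N$ and $a_i=3\cdot4^{-i}$. For $i\le N$ let $X_i$ be centered Gaussian with variance $B^2a_i$, and let $X_n$ be standard exponential. Put
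$$Q_j=\sum_{j<i\le N}a_i\le4^{-j},\qquad D_j=\frac{b-S_j-B^2Q_j}{B},\qquad\theta_j=1-\frac{y_j}B,$$
and choose $b$ so that $D_0=2$.

The equation $H_j'(\theta_j)=0$ reads $D_j=1/y_j-Q_jy_j$. If $2\le2^jD_j\le3$, its positive root satisfies $\frac27\,2^j\le y_j\le2^{j-1}$, and so gives a positive tilt. In particular $v_n=B^2/y_0^2\ge4B^2$ is the largest variance.

Given such a value of $D_j$, the rv $2^{j+1}D_{j+1}$ is Gaussian with variance 3 and mean in $[4,7]$. Hence the event that $2\le2^jD_j\le3$ for all $j\le N$ has probability at least $c^N$. On this event, (2) becomes
$$Z=e^{B^2Q_0/2-b}\prod_{j<N}\exp\big(y_j(D_j-D_{j+1})+\tfrac12a_{j+1}y_j^2\big)\ge e^{B^2Q_0/2-b}\,e^{N/7}.$$
Since $\alpha\le Ee^{S_N-b}=e^{B^2Q_0/2-b}$, we get $\widetilde E(Z/\alpha)^p\ge(ce^{p/7})^N$. For large $p$ this is unbounded in $N$. □

In this example the tilt drifts to values at which the last summand has a much smaller variance. The following sampler prevents such drift.

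**Algorithm 2**

STEP 1: Solve $\Psi_0'(\theta_0)=b$. Relabel the summands so that $\sigma_n(\theta_0)=\max_i\sigma_i(\theta_0)$. The others may come in any order.

STEP 2: Set
$$h=\sqrt{\sigma_n^2(\theta_0)+\theta_0^{-2}},\qquad\Theta=\Big[\theta_0-\frac1{2h},\ \theta_0+\frac1{2h}\Big].$$

STEP 3: Run Algorithm 1 without aborting, letting $\theta_j$ maximize $H_j$ over $\Theta$. Output (2).

**Theorem 3.** *Under i) and ii), the output of Algorithm 2 is unbiased, and there is an absolute constant $C$ such that*
$$\|Z\|_p\le C\sqrt p\,P(S_n\ge b)\qquad\text{for every }p\ge1.$$
*Consequently, the average $\bar Z_N$ of $N$ independent runs satisfies*
$$\widetilde P\big(|\bar Z_N-\alpha|>\varepsilon\alpha\big)\le2e^{-cN\varepsilon^2}\qquad\text{for every }\varepsilon>0.$$

*Proof.* Normalize so that $h=1$. Then $\Theta$ is the interval of Section 4, and (3) and (4) hold. The tilted laws are equivalent to the original ones, so $Z$ is unbiased.

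Lemma 2 holds because $\theta_{j-1}\in\Theta$ is a candidate for $\theta_j$. Equation (6) holds because $\theta_{j-1}$ is interior to $\Theta$ on $\{T\ge j\}$. The proofs of Propositions 2 and 3 compare values of $H_j$ only on $\Theta$, so they apply unchanged, and so does (13).

The final tilt now lies in $\Theta$. By Lemma 2 and (4),
$$Z/\alpha\le3\sqrt{2\pi e(1+V_0)}\ M_{n-1}/M_0.$$
If $V_0<2Ap$, use $M_{n-1}\le M_0$. Otherwise use $M_{n-1}\le M_{T-1}$ and the first bound in (13). This proves the moment bound.

That bound says that $Z/\alpha$ is sub-Gaussian with an absolute constant. The last claim is Hoeffding's inequality for such rv's [19, Sections 2.5 and 2.6]. □

For Algorithm 1 with iid IFR summands, Theorem 2 and Bernstein's inequality [19, Section 2.8] give the same deviation bound for $\varepsilon\le1$. When $n=2$, both algorithms draw a single increment with tilt $\theta_0$. Proposition 5(b) therefore applies to Algorithm 2 as well.

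Finally, no other way of choosing the tilts can improve the order $\sqrt p$.

**Theorem 4.** *Let the summands be standard Gaussian, let $b=n\beta$ with $\beta\ge1$, and let $n\ge p\ge1$. If each $\theta_j$ is an arbitrary measurable function of $X_1,\dots,X_j$, then the estimator (2) satisfies $\|Z\|_p\ge c\sqrt p\,\alpha$.*

*Proof.* Put $W_j=(b-S_j)/(n-j)$ and $s_k=\min(1,k/p)$. Define a law $R$ for $(X_1,\dots,X_{n-1})$ by letting $X_{j+1}$ be conditionally Gaussian with mean $W_j$ and variance $s_{n-j-1}$. Under $R$, the sequence $W_j$ is a martingale started at $\beta$. The increment $W_{j+1}-W_j$ has variance $s_k/k^2$, where $k=n-j-1$. Thus
$$\sum_{j=0}^{n-1}E_RW_j^2=n\beta^2+\sum_{k=1}^{n-1}\frac{s_k}k\le n\beta^2+2+\log\frac np,\qquad E_RW_{n-1}^2\le\beta^2+2.\tag{14}$$

We have $\widetilde EZ^p=E[L_{n-1}^{p-1}\bar F(W_{n-1})^p]$. Jensen's inequality under $R$ gives
$$\log\widetilde EZ^p\ge(p-1)E_R\log L_{n-1}+pE_R\log\bar F(W_{n-1})-E_R\log\frac{dR}{dP}.$$
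We bound the three terms in turn. Since $\theta^2/2-\theta W_j\ge-W_j^2/2$ for every $\theta$,
$$E_R\log L_{n-1}\ge-\frac12\sum_{j\le n-2}E_RW_j^2.$$
By Theorem 1 for $w>0$, and trivially for $w\le0$,
$$\log\bar F(w)\ge-\frac{w^2}2-\frac12\log\big(2\pi e(1+w^2)\big).$$
The relative entropy satisfies
$$E_R\log\frac{dR}{dP}=\frac12\sum_{j\le n-2}E_RW_j^2+\frac12\sum_{k=1}^{n-1}(s_k-1-\log s_k)\le\frac12\sum_{j\le n-2}E_RW_j^2+\frac p2.$$
Combining these bounds with (14) and the concavity of the logarithm, we find
$$\|Z\|_p\ge c\,e^{-n\beta^2/2}\sqrt{\frac p{n(3+\beta^2)}}.$$
Theorem 1 gives $\alpha\le e^{-n\beta^2/2}/(\beta\sqrt n)$, and the result follows because $\beta\ge1$. □

## References

1. Agarwal, A., Dey, S., Juneja, S.: Efficient simulation of large deviation events for sums of random vectors using saddle-point representations. J. Appl. Probab. **50**, 703–720 (2013)
2. Asmussen, S., Glynn, P.W.: Stochastic Simulation: Algorithms and Analysis. Springer, New York (2007)
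3. Asmussen, S., Hashorva, E., Laub, P.J., Taimre, T.: Tail asymptotics of light-tailed Weibull-like sums. Probab. Math. Statist. **37**, 235–256 (2017)
4. Asmussen, S., Jensen, J.L., Rojas-Nandayapa, L.: Exponential family techniques for the lognormal left tail. Scand. J. Stat. **43**, 774–787 (2016)
5. Bagnoli, M., Bergstrom, T.: Log-concave probability and its applications. Econom. Theory **26**, 445–469 (2005)
6. Bahadur, R.R., Ranga Rao, R.: On deviations of the sample mean. Ann. Math. Statist. **31**, 1015–1027 (1960)
7. Barlow, R.E., Marshall, A.W., Proschan, F.: Properties of probability distributions with monotone hazard rate. Ann. Math. Statist. **34**, 375–389 (1963)
8. Ben Rached, N., Haji-Ali, A.-L., Rubino, G., Tempone, R.: Efficient importance sampling for large sums of independent and identically distributed random variables. Stat. Comput. **31** (2021). arXiv:2101.09514
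9. Blanchet, J., Glynn, P.W.: Strongly efficient estimators for light-tailed sums. In: Proceedings of Valuetools '06. ACM, New York (2006)
10. Blanchet, J.H., Leder, K., Glynn, P.W.: Efficient simulation of light-tailed sums: an old-folk song sung to a faster new tune. In: L'Ecuyer, P., Owen, A.B. (eds.) Monte Carlo and Quasi-Monte Carlo Methods 2008, pp. 227–248. Springer, Berlin (2009)
11. Bobkov, S., Madiman, M.: The entropy per coordinate of a random vector is highly constrained under convexity conditions. IEEE Trans. Inform. Theory **57**, 4940–4954 (2011)
12. Bubeck, S., Eldan, R.: The entropic barrier: exponential families, log-concave geometry, and self-concordance. Math. Oper. Res. **44**, 264–276 (2019)
13. Dupuis, P., Wang, H.: Importance sampling, large deviations, and differential games. Stoch. Stoch. Rep. **76**, 481–508 (2004)
14. Jensen, J.L.: Uniform saddlepoint approximations and log-concave densities. J. Roy. Statist. Soc. Ser. B **53**, 157–172 (1991)
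15. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. J. Comput. System Sci. **71**, 291–307 (2005)
16. Li, M., Reimann, H., Schorlepp, T., Stadler, G.: Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events. arXiv:2610.27434 (2026)
17. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms **30**, 307–358 (2007)
18. van Zwet, W.R.: Convex Transformations of Random Variables. Mathematisch Centrum, Amsterdam (1964)
19. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
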